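\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{Universal Maximizing Controls for Backward Stochastic Differential Equations Driven by G-Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We study the maximization of the initial value of a G-BSDE, for non-degenerate $G$, a compact control set $V$, Lipschitz coefficients, and bounded generators and terminal function. When $G$ is not linear, we construct one sequence of admissible controls that is asymptotically optimal for all such problems at once. Each control reads a single linear functional of the G-Brownian motion with uncertain variance, and uses only its latest rounded reading. If $V$ has at least two points, no finite family of admissible controls can replace the sequence, and no such sequence exists for linear $G$. For $V=[0,1]^k$ and bounded, time-homogeneous, non-recursive problems, the least worst-case loss of a control using one reading of precision $r$ at a time lies between constant multiples of $r^{6\rho^2/k}$ and $r^{c_0\rho^2/k}$. Here $\rho$ is the relative width of the observed volatility interval and $c_0>0$ is an absolute constant.
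\\\textbf{Keywords}: G-expectation, Backward SDEs, Stochastic control, Universal control, Minimax lower bound.

\section{Introduction}

The nonlinear BSDEs of Pardoux and Peng \cite{PP} led to control problems in which a BSDE defines the performance of a control. Peng \cite{P92} proved the dynamic programming principle for these problems. The G-expectation \cite{P19,DHP} allows the volatility of the noise to be uncertain, and Hu, Ji, Peng and Song \cite{HJPS} solved the corresponding G-BSDEs.

Zheng, Bi and Zhang \cite{ZBZ} and, independently, Hu, Ji and Yang \cite{HJY} studied the maximization of the solution of a G-BSDE. They obtained the dynamic programming principle and the HJB equation. The key step \cite[Lemma 3.5]{ZBZ} partitions the sample space according to the current state and uses on each cell a control that is nearly optimal for that state. Later work treated minimization \cite{HJ}, degenerate $G$ \cite{Li}, delayed information \cite{BMOP} and time discretization \cite{Ji}. The closest results to ours are two reductions of the class of controls: finitely valued step controls suffice \cite[Lemmas 13 and 14]{HJ}, and in classical problems holding the control for periods of length $\delta$ costs $O(\delta^{1/4})$ \cite{JPR}. In both, the control is chosen for the given problem and may use all of the noise.

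It is natural to ask how far the class of controls in \cite{ZBZ} can be reduced. We show that, unless $G$ is linear, the control need not depend on the problem at all. Let $p$ be a direction in which the variance of $B$ is uncertain. We construct admissible controls $v^m$, depending only on $p$ and the control set $V$, such that
\[
\lim_{m\to\infty}J(x;v^m)=\sup_{v\in\mathcal U}J(x;v)
\]
for every state dimension, every initial state and all coefficients satisfying the assumptions of \cite{ZBZ} (Theorem \ref{universal}). The current value of $v^m$ is a function of one rounded reading of $\langle p,B\rangle$. To our knowledge, this has not been observed before.

The reason is that the controller and the G-expectation maximize the same quantity. The volatility scenario can therefore send the desired action to the controller. We show that it can write an arbitrarily long message into a single reading, in so short a time that the state is hardly disturbed.

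We then prove that the reduction cannot go much further. If $V$ has at least two points, no finite or compact family of admissible controls serves all problems. Under the same condition, no universal sequence exists if the observed components have a certain covariance, and in particular if $G$ is linear. Finally, for $V=[0,1]^k$, bounded time-homogeneous non-recursive problems, and controls that use one reading at a time, the minimax loss is polynomial in the precision of the reading. We determine its exponent up to an absolute constant factor.

Several ideas are borrowed. Signalling through the state goes back to Witsenhausen \cite{W}. Fabes and Kenig \cite{FK} showed that oscillations of a diffusion coefficient on many scales can make the transition law singular, and our encoding exploits the same effect through lacunary series. We use Gilbert's code \cite{Gi}. The entropy estimate in Section 4 is the method of Eldan, Mikulincer and Zhai \cite{EMZ}.

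Section 2 fixes the setting and relates it to classical BSDEs. Section 3 contains the construction, and Section 4 the lower bounds.

\section{Preliminaries}

We use the notation of \cite{P19,ZBZ} for the G-expectation $\hat E$, the canonical $d$-dimensional G-Brownian motion $B$, and the spaces $L_G^\beta(\Omega_t)$ and $M_G^\beta(0,T)$.

\subsection{G-expectation and Ambiguous Directions}

Throughout, $G$ is non-degenerate. Thus $G(A)=\frac12\sup_{\gamma\in\Gamma}\mathrm{tr}(\gamma A)$, where $\Gamma$ is a compact convex set of symmetric matrices and $\gamma\ge\kappa I$ on $\Gamma$ for some $\kappa>0$. The function $G$ is linear exactly when $\Gamma$ is a singleton.

Let $(W_s)_{s\ge0}$ be a standard $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_s)$, probability $P$ and expectation $E$. Let $\mathcal A$ be the set of progressively measurable processes with values in $\Gamma^{1/2}=\{\gamma^{1/2}:\gamma\in\Gamma\}$, and put $B^\alpha=\int_0^\cdot\alpha_s\,dW_s$. By \cite{DHP},
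\begin{equation}\label{rep}
\hat E[\xi]=\sup_{\alpha\in\mathcal A}E[\xi(B^\alpha)],\qquad \xi\in L_G^1(\Omega_T).
\end{equation}

\begin{definition}
For a unit vector $p\in\mathbb R^d$, set $S=\langle p,B\rangle$, $S^\alpha=\langle p,B^\alpha\rangle$ and
\[
\overline\sigma^2=\max_{\gamma\in\Gamma}p^\top\gamma p,\qquad
\underline\sigma^2=\min_{\gamma\in\Gamma}p^\top\gamma p,\qquad
\rho=\frac{\overline\sigma-\underline\sigma}{\overline\sigma+\underline\sigma}\in[0,1).
\]
The direction $p$ is called ambiguous if $\rho>0$.
\end{definition}

If $\Gamma$ contains two matrices $\gamma\ne\gamma'$, then every $p$ with $p^\top(\gamma-\gamma')p\neq0$ is ambiguous. So almost every direction is ambiguous when $G$ is not linear.

Put $\sigma_0^2=(\overline\sigma^2+\underline\sigma^2)/2$. Since $\rho\sigma_0^2\le(\overline\sigma^2-\underline\sigma^2)/2$ and $\Gamma$ is convex, there is an affine map $\gamma:[-1,1]\to\Gamma$ with
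\begin{equation}\label{segment}
p^\top\gamma(\theta)p=\sigma_0^2(1+\rho\theta).
\end{equation}
We also need the following fact from \cite{HWZ}, restated in \cite[Theorem 8]{HJ}:
\begin{equation}\label{indicator}
1_{\{a\le S_t<a'\}}\in L_G^2(\Omega_t)\quad\text{for all }t>0\text{ and }a<a'.
\end{equation}

\subsection{Controlled Forward and Backward Equations}

Let $V\subset\mathbb R^k$ be nonempty and compact, with diameter $\Delta$. The set $\mathcal U$ of admissible controls consists of the $V$-valued processes in $M_G^2(0,T;\mathbb R^k)$. Being bounded, they belong to every $M_G^\beta$. For $v\in\mathcal U$ and $x\in\mathbb R^n$ consider, with summation over $i,j$,
\begin{align}
dX_s&=b(s,X_s,v_s)ds+h_{ij}(s,X_s,v_s)d\langle B^i,B^j\rangle_s+\sigma(s,X_s,v_s)dB_s,\label{sde}\\
-dY_s&=f(s,X_s,Y_s,Z_s,v_s)ds+g_{ij}(s,X_s,Y_s,Z_s,v_s)d\langle B^i,B^j\rangle_s\nonumber\\
&\quad-Z_sdB_s-dK_s,\label{bsde}
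\end{align}
where $X_0=x$, $Y_T=\Phi(X_T)$, and $K$ is a decreasing G-martingale with $K_0=0$. We make the assumptions of \cite{ZBZ}, in the following form.

\medskip
\noindent\textbf{(H)} The coefficients are deterministic and continuous in time, with $h_{ij}=h_{ji}$ and $g_{ij}=g_{ji}$. For some $L$, each is $L$-Lipschitz in $(x,y,z,v)$, the functions $f,g_{ij},\Phi$ are bounded by $L$, and $b,h_{ij},\sigma$ are bounded by $L$ at $x=0$.
\medskip

By \cite{P19,HJPS} the system has a unique solution, which is square integrable, with $K_T\in L_G^2(\Omega_T)$. Put
\[
J(x;v)=Y_0,\qquad u(x)=\sup_{v\in\mathcal U}J(x;v).
\]
Starting at time $0$ loses no generality. For an initial time $t$, the supremum may be restricted to controls depending on the G-Brownian motion $B_{t+\cdot}-B_t$ \cite[Theorem 3.3]{HJY}, and our results apply after this shift. Unless stated otherwise, $C$ denotes a constant depending only on $L,T,G$ and $V$.

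Let $\mathcal V$ be the set of $V$-valued $(\mathcal F_s)$-progressively measurable processes. For $(\alpha,\nu)\in\mathcal A\times\mathcal V$, replace $(B,v)$ by $(B^\alpha,\nu)$ in \eqref{sde}--\eqref{bsde} and delete $K$. In the unknowns $(Y,Z\alpha)$ this gives a classical BSDE driven by $W$. Its generator is Lipschitz, uniformly in $\alpha$, because $\alpha^{-1}$ is bounded. Denote its initial value by $\mathcal J(x;\alpha,\nu)$.

The next representation is known, see \cite{STZ} and \cite[Section 2.2]{HJY}. We include the short proof.

\begin{lemma}\label{classical}
Under (H), $J(x;v)=\sup_{\alpha\in\mathcal A}\mathcal J(x;\alpha,v(B^\alpha))$ for every $v\in\mathcal U$.
\end{lemma}

\begin{proof}
Evaluate the solution of \eqref{sde}--\eqref{bsde} at $B^\alpha$. The G-integrals become It\^o integrals, as one sees by approximating with simple integrands and using \eqref{rep}. We obtain the classical system with the extra term $-dK$. Linearizing the difference of the two backward equations gives
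\[
J(x;v)-\mathcal J(x;\alpha,v(B^\alpha))=E\Big[-\int_0^T\mathcal E_s\,dK_s(B^\alpha)\Big],
\]
where $\mathcal E>0$ solves a linear SDE with uniformly bounded coefficients and $\mathcal E_0=1$. The right side is nonnegative. By H\"older's inequality it is at most
\[
C\|K_T(B^\alpha)\|_{L^{3/2}}\le C\big(E|K_T(B^\alpha)|\big)^{1/3}\big(\hat E[K_T^2]\big)^{1/3}.
\]
Since $K_T\le0$ and $\hat E[K_T]=0$, we have $\inf_\alpha E|K_T(B^\alpha)|=0$ by \eqref{rep}.
\end{proof}

\begin{lemma}\label{stability}
Assume (H). Let $(\alpha,\nu),(\alpha',\nu')\in\mathcal A\times\mathcal V$, and suppose that $\alpha=\alpha'$ on $[0,T]\setminus D$ for a deterministic Borel set $D\subset[0,T]$ of measure $|D|$. Then
\[
|\mathcal J(x;\alpha,\nu)-\mathcal J(x;\alpha',\nu')|^2\le C\Big((1+|x|^2)|D|+E\int_0^T|\nu_s-\nu'_s|^2ds\Big).
\]
\end{lemma}

\begin{proof}
Let $X,X'$ be the two states. At the point $X_s$, the drift and diffusion coefficients of the two forward equations differ by at most $C|\nu_s-\nu_s'|+C(1+|X_s|)1_D(s)$. Since $E|X_s|^2\le C(1+|x|^2)$, Gronwall's lemma bounds $E\sup_{s\le T}|X_s-X_s'|^2$ by the asserted right side. As $f$ and $g_{ij}$ are bounded, the two generators differ by at most
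\[
C\big(|X_s-X'_s|+|\nu_s-\nu_s'|+1_D(s)\big),
\]
uniformly in the backward variables. The $L^2$ stability estimate for Lipschitz BSDEs \cite[Proposition 2.1]{EPQ} gives the claim.
\end{proof}

Let $\mathcal V_\delta$ consist of the $\nu\in\mathcal V$ that are constant in time on each $[i\delta,(i+1)\delta)$, and set
\[
u^*(x)=\sup_{\mathcal A\times\mathcal V}\mathcal J(x;\alpha,\nu),\qquad
u_\delta(x)=\sup_{\mathcal A\times\mathcal V_\delta}\mathcal J(x;\alpha,\nu).
\]

\begin{lemma}\label{hold}
Under (H), $u(x)\le u^*(x)=\lim_{\delta\to0}u_\delta(x)$.
\end{lemma}

\begin{proof}
Lemma \ref{classical} gives $u\le u^*$, and clearly $u_\delta\le u^*$. Given $\nu\in\mathcal V$, replace it on each grid interval by its average over the preceding interval, and by $0$ on the first. These processes converge to $\nu$ in $L^2(ds\times dP)$. Composing with a Borel nearest-point map onto $V$ at most doubles the error and gives elements of $\mathcal V_\delta$. Now apply Lemma \ref{stability} with $D=\emptyset$.
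\end{proof}

\section{A Universal Sequence of Controls under G-Expectation}

We first define the controls. Fix a precision $0<r\le2^{-20}$, write $[z]_r=r\lfloor z/r\rfloor$, and put
\[
m=\Big\lfloor\frac1{20}\log_2\frac1r\Big\rfloor,\qquad \lambda_j=\frac{32^{\,j-m}}{2r},\quad 1\le j\le m.
\]
Then
\begin{equation}\label{freq}
\lambda_1\ge16\,r^{-3/4},\qquad r\sum_{j=1}^m\lambda_j\le\frac{16}{31}.
\end{equation}

Let $N$ be an integer with $1\le N\le e^{m/8}$. Choose words $w^1,\dots,w^N\in\{-1,1\}^m$, any two of which differ in at least $m/4$ places. This can be done greedily: by Hoeffding's inequality, at most $2^me^{-m/8}$ words differ from a given word in fewer than $m/4$ places. By subdividing a cube containing $V$, choose also points $a_1,\dots,a_N\in V$, not necessarily distinct, such that every point of $V$ is within $C_VN^{-1/k}$ of one of them.

For $z\in\mathbb R$, let $\iota(z)$ be the smallest index $l\in\{1,\dots,N\}$ that maximizes
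\[
\sum_{j=1}^m w^l_j\cos(\lambda_j[z]_r).
\]
Fix $a_0\in V$. For $r<\delta\le1$ and $t_i=i\delta$, define
\begin{equation}\label{control}
v^{\delta,r,N}_s=
\begin{cases}
a_0,& s\in[t_i,t_i+r),\\
a_{\iota(S_{t_i+r})},& s\in[t_i+r,t_{i+1}).
\end{cases}
\end{equation}
The map $z\mapsto a_{\iota(z)}$ is bounded and constant on each cell $[lr,(l+1)r)$, $l\in\mathbb Z$. By \eqref{indicator} and Markov's inequality, $a_{\iota(S_t)}\in L_G^2(\Omega_t;\mathbb R^k)$. Hence \eqref{control} is admissible. Its definition involves neither the coefficients nor $G$.

The following lemma is the main step. It says that the volatility can dictate the index $\iota(S_\tau)$ by acting only during the last $r/2$ units of time.

\begin{lemma}\label{transmit}
Let $p$ be ambiguous, $r\le\min\{2^{-20},\sigma_0^4\}$, $s_0\ge0$ and $\tau=s_0+r/2$. Let $\alpha\in\mathcal A$ be prescribed on $[0,s_0)$, and let $\ell$ be an $\mathcal F_{s_0}$-measurable random index in $\{1,\dots,N\}$. Then $\alpha$ can be continued to $[s_0,\tau)$ so that
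\[
P\big(\iota(S^\alpha_\tau)\ne\ell\big)\le2Ne^{-c_1\rho^2m},\qquad c_1=1/640000.
\]
\end{lemma}

\begin{proof}
Put $\mu_j=\sigma_0^2\lambda_j^2$ and $I_j=[\tau-5/\mu_j,\tau-1/\mu_j)$. These intervals are disjoint because $\mu_{j+1}=1024\mu_j$. They lie in $[s_0,\tau)$ because \eqref{freq} and $r\le\sigma_0^4$ give $5/\mu_1\le r/2$. With $w=w^\ell$, define
\[
\theta(s,z)=-\frac12\sum_{j=1}^m1_{I_j}(s)\,w_j\cos(\lambda_jz).
\]
The matrix square root is Lipschitz on $\Gamma$. So the equation
\[
dS_s=p^\top\gamma(\theta(s,S_s))^{1/2}dW_s,\qquad S_{s_0}=S^\alpha_{s_0},
\]
has a unique strong solution on $[s_0,\tau]$. Set $\alpha_s=\gamma(\theta(s,S_s))^{1/2}$ there, so that $S$ stands for $S^\alpha$ in this proof. By \eqref{segment},
\begin{equation}\label{bracket}
\frac{d\langle S\rangle_s}{ds}=\sigma_0^2\big(1+\rho\theta(s,S_s)\big)\in\Big[\frac12\sigma_0^2,\frac32\sigma_0^2\Big].
\end{equation}

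We argue conditionally on $\mathcal F_{s_0}$ and treat $\ell$ as fixed. Take $\ell'\ne\ell$, and let $F$ be the set of places where $w^{\ell'}$ differs from $w$. Then $|F|\ge m/4$. Put
\[
U(s,z)=\sum_{l\in F}w_l\,e^{-\mu_l(\tau-s)/2}\cos(\lambda_lz).
\]
If $\iota(S_\tau)=\ell'$, then $U(\tau,[S_\tau]_r)\le0$, and \eqref{freq} gives
\begin{equation}\label{error}
U(\tau,S_\tau)\le16/31.
\end{equation}
We bound the probability of \eqref{error}.

\emph{Step 1. Decomposition.} Since $\partial_sU+\frac12\sigma_0^2\partial_{zz}U=0$, It\^o's formula and \eqref{bracket} yield
\begin{equation}\label{ito}
U(\tau,S_\tau)=U(s_0,S_{s_0})+\int_{s_0}^\tau\partial_zU(s,S_s)\,dS_s+\frac\rho4\sum_{l\in F}\sum_{j=1}^m\Theta_{jl},
\end{equation}
where
\[
\Theta_{jl}=w_jw_l\int_{I_j}\mu_le^{-\mu_l(\tau-s)/2}\cos(\lambda_jS_s)\cos(\lambda_lS_s)\,ds.
\]
As $\mu_1(\tau-s_0)\ge5$, we have $|U(s_0,\cdot)|\le\sum_{i\ge0}\exp(-\frac52\,1024^i)<0.1$.

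\emph{Step 2. The terms with $j\ne l$.} On the intervals $I_j$ with $j>l$ we have $\mu_l(\tau-s)\le5/1024$. On those with $j<l$ we have $\mu_l(\tau-s)\ge1024$. Therefore, for each $l$,
\begin{equation}\label{offdiag}
\sum_{j\ne l}|\Theta_{jl}|\le\frac5{1024}+2e^{-512}<0.005.
\end{equation}

\emph{Step 3. The terms with $j=l$.} Let $M^l=\lambda_l\int_{I_l}\sin(2\lambda_lS_s)\,dS_s$. It\^o's formula for $\cos(2\lambda_lS_s)$ on $I_l$ gives
\[
\lambda_l^2\int_{I_l}\cos(2\lambda_lS_s)\,d\langle S\rangle_s\ge-1-M^l.
\]
By \eqref{bracket} and $\mu_l|I_l|=4$, we have $2\le\lambda_l^2\int_{I_l}d\langle S\rangle_s\le6$. Hence
\begin{align}
\Theta_{ll}&\ge\frac23e^{-5/2}\lambda_l^2\int_{I_l}\cos^2(\lambda_lS_s)\,d\langle S\rangle_s\nonumber\\
&=\frac13e^{-5/2}\lambda_l^2\int_{I_l}\big(1+\cos(2\lambda_lS_s)\big)d\langle S\rangle_s
\ge\frac13e^{-5/2}(1-M^l).\label{diag}
\end{align}
Since $\frac13e^{-5/2}>0.027$, it follows from \eqref{ito}--\eqref{diag} that
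\begin{equation}\label{drift}
U(\tau,S_\tau)\ge\frac{\rho|F|}{200}-0.1+M,
\end{equation}
where
\[
M=\int_{s_0}^\tau\partial_zU(s,S_s)\,dS_s-\frac{\rho e^{-5/2}}{12}\sum_{l\in F}M^l.
\]

\emph{Step 4. Concentration.} The variable $M$ is the terminal value of a continuous martingale that starts from $0$ at time $s_0$. The quadratic variation of its first term is at most
\[
\frac32\sigma_0^2\int_0^\infty\Big(\sum_{l\in F}\lambda_le^{-\mu_lt/2}\Big)^2dt
=\frac32\sum_{j,l\in F}\frac{2\lambda_j\lambda_l}{\lambda_j^2+\lambda_l^2}
\le\frac32\Big(1+\frac4{31}\Big)|F|<1.7|F|.
\]
That of $\sum_{l\in F}M^l$ is at most $6|F|$. So the quadratic variation of $M$ is at most $(\sqrt{1.7}+0.01\sqrt6)^2|F|<2|F|$, and $E[e^{-\eta M}\,|\,\mathcal F_{s_0}]\le e^{\eta^2|F|}$ for all $\eta>0$.

By \eqref{drift}, the event \eqref{error} forces $M\le1-\rho|F|/200$. Taking $\eta=\rho/400$, we find that its conditional probability is at most
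\[
\exp\Big(\eta-\frac{\eta\rho|F|}{200}+\eta^2|F|\Big)\le2\exp\Big(-\frac{\rho^2|F|}{160000}\Big)\le2e^{-c_1\rho^2m}.
\]
Summing over $\ell'$ proves the lemma.
\end{proof}

We can now compare \eqref{control} with all controls held on the same grid, including those that know the coefficients and observe the whole noise.

\begin{proposition}\label{quant}
Let $p$ be ambiguous, $r\le\min\{2^{-20},\sigma_0^4\}$, $r<\delta\le1$ and $1\le N\le e^{m/8}$. For all coefficients satisfying (H) and all $x$,
\begin{equation}\label{main}
J(x;v^{\delta,r,N})\ge u_\delta(x)-C\Big((1+|x|)\sqrt{r/\delta}+N^{-1/k}+\sqrt N\,e^{-c_1\rho^2m/2}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Fix $(\alpha,\nu)\in\mathcal A\times\mathcal V_\delta$ and any constant $\vartheta\in[-1,1]$. Let $\ell_i$ be the smallest index $l\in\{1,\dots,N\}$ that minimizes $|a_l-\nu_{t_i}|$. It is $\mathcal F_{t_i}$-measurable. Define $\alpha'\in\mathcal A$ successively on the grid intervals as follows.
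\begin{itemize}
\item On $[t_i,t_i+r/2)$, let $\alpha'=\gamma(\vartheta)^{1/2}$.
\item On $[t_i+r/2,t_i+r)$, continue $\alpha'$ by Lemma \ref{transmit} with $\ell=\ell_i$.
\item On $[t_i+r,t_{i+1})$, let $\alpha'=\alpha$.
\end{itemize}
Here $\alpha$ and $\nu$ remain the same functionals of $W$, so the changes made in one interval do not affect the later indices $\ell_i$.

The set $D=[0,T]\cap\bigcup_i[t_i,t_i+r)$ has measure at most $(T+1)r/\delta$. Put $\nu'=v^{\delta,r,N}(B^{\alpha'})$. For $s\in[t_i+r,t_{i+1})$ we have $\nu'_s=a_{\ell_i}$ outside an event of probability at most $2Ne^{-c_1\rho^2m}$. Therefore
\[
E\int_0^T|\nu_s-\nu_s'|^2ds\le\Delta^2|D|+T\big(C_V^2N^{-2/k}+2\Delta^2Ne^{-c_1\rho^2m}\big).
\]
By Lemma \ref{stability}, $|\mathcal J(x;\alpha',\nu')-\mathcal J(x;\alpha,\nu)|$ is at most the error term in \eqref{main}. By Lemma \ref{classical}, $J(x;v^{\delta,r,N})\ge\mathcal J(x;\alpha',\nu')$. It remains to take the supremum over $(\alpha,\nu)$.
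\end{proof}

For each integer $m\ge30$, let $v^m$ be the control \eqref{control} with
\[
\delta=1/m,\qquad r=2^{-20m},\qquad N=m.
\]
This choice is allowed because $m\le e^{m/8}$ for $m\ge30$. The sequence $(v^m)$ depends only on $p$ and $V$.

\begin{theorem}\label{universal}
Let $G$ be non-degenerate and let $p$ be ambiguous for $G$. For every state dimension $n$ and all coefficients satisfying (H),
\[
\lim_{m\to\infty}J(x;v^m)=u(x)=u^*(x),\qquad x\in\mathbb R^n.
\]
\end{theorem}

\begin{proof}
Proposition \ref{quant} applies for large $m$, and its error term tends to $0$ since $\rho>0$. As $v^m$ is admissible, Lemma \ref{hold} gives
\[
u^*(x)\le\liminf_{m\to\infty}J(x;v^m)\le\limsup_{m\to\infty}J(x;v^m)\le u(x)\le u^*(x).\qedhere
\]
\end{proof}

\begin{remark}
For nonlinear $G$, the value function of \cite{ZBZ,HJY} is thus a limit of solutions of G-BSDEs in which no control is optimized. The dependence on the problem has moved into the scenario $\alpha'$, over which $\hat E$ already takes a supremum. For the minimization problem of \cite{HJ}, the theorem says that $(v^m)$ is asymptotically the worst choice.
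\end{remark}

Lemma \ref{classical} extends $J$ to progressively measurable controls outside $M_G^2$. In this larger class one control is exactly optimal for every problem.

\begin{proposition}\label{borel}
Let $p$ be ambiguous. There is a $V$-valued progressively measurable functional $v^\infty$ of $S$, depending only on $G,p$ and $V$, such that
\[
\sup_{\alpha\in\mathcal A}\mathcal J(x;\alpha,v^\infty(B^\alpha))=u(x)
\]
for all coefficients satisfying (H) and all $x$.
\end{proposition}

\begin{proof}
Let $\Lambda=\limsup_{s\downarrow0}S_s^2/(2s\log\log(1/s))$. Put $v^\infty=v^m$ on $\{\Lambda=\sigma_0^2(1+\rho/m)\}$ for $m\ge30$, and $v^\infty=a_0$ elsewhere. This process is progressively measurable, since $v_0^\infty=a_0$ and $\Lambda$ is known at every positive time.

Carry out the proof of Proposition \ref{quant} for $v^m$ with $\vartheta=1/m$. By the law of the iterated logarithm, $v^\infty(B^{\alpha'})=v^m(B^{\alpha'})$ a.s. So the supremum is at least the right side of \eqref{main}, which tends to $u^*(x)$. It is also at most $u^*(x)$, and $u^*=u$.
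\end{proof}

\section{Lower Bounds for Universal Controls}

In this section we examine three features of Theorem \ref{universal}: the precision of the readings, the use of infinitely many controls, and the ambiguity of the observed direction.

We begin with the precision. Let $\mathcal U_r$ be the set of admissible controls of the form
\begin{equation}\label{onereading}
v_s=\varphi\big(s,[S_{\tau(s)}]_r\big),
\end{equation}
where $\varphi$ and $\tau$ are deterministic Borel functions and $0\le\tau(s)\le s$. Such a control may read $S$ as often as it likes, but it uses one reading at a time. The controls \eqref{control} belong to $\mathcal U_r$.

Fix $n\ge1$ and $L\ge\sqrt k$. Let $\mathfrak D$ be the class of coefficients that satisfy (H) with this $L$, are bounded by $L$, and do not depend on time or on $(y,z)$. Define the minimax loss
\[
\mathcal R(r)=\inf_{v\in\mathcal U_r}\ \sup_{\mathfrak D}\ \big\{u(0)-J(0;v)\big\}.
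\]

\begin{theorem}\label{minimax}
Let $G$ be non-degenerate, $p$ a unit vector, $V=[0,1]^k$ and $c_0=c_1/42$. There are constants $c,C>0$, independent of $r$, such that
\[
c\,r^{6\rho^2/k}\le\mathcal R(r)\le C\,r^{c_0\rho^2/k},\qquad0<r\le1.
\]
The lower bound already holds for the problems in which $f=-|v-a|$ with $a\in V$ and all other coefficients vanish.
\end{theorem}

The proof rests on two lemmas. Put $\sigma_1=(\overline\sigma+\underline\sigma)/2$, let $Q_\tau$ be the normal law with mean $0$ and variance $\sigma_1^2\tau+r^2$, and set
\[
q=\frac1{64}\Big(1+\frac{\sigma_1^2T}{r^2}\Big)^{-3\rho^2}.
\]

\begin{lemma}\label{entropy}
Let $0\le\tau\le T$ and let $A$ be a union of cells $[lr,(l+1)r)$. If $P(S_\tau^\alpha\in A)\ge1/2$ for some $\alpha\in\mathcal A$, then $Q_\tau(A)\ge q$.
\end{lemma}

\begin{proof}
Write $S^\alpha=\int_0^\cdot\varsigma_s\,d\widetilde W_s$, where $\varsigma_s=|\alpha_sp|$ and $\widetilde W$ is a scalar $(\mathcal F_s)$-Brownian motion. Then $|\varsigma_s/\sigma_1-1|\le\rho$. Put
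\[
\tau'=\tau+r^2/\sigma_1^2,\qquad\xi=S_\tau^\alpha+\sigma_1(\widetilde W_{\tau'}-\widetilde W_\tau).
\]
The added noise has law $N(0,r^2)$ and is independent of $\mathcal F_\tau$. It leaves any point in its own cell with probability at least $\int_0^1(2\pi)^{-1/2}e^{-z^2/2}dz>1/3$. Hence $P(\xi\in A)\ge1/6$.

Following \cite[Section 2.2]{EMZ}, we turn the change of volatility into a drift. Let
\[
\phi_s=\int_0^{s\wedge\tau}\frac{\varsigma_t/\sigma_1-1}{\tau'-t}\,d\widetilde W_t.
\]
Integration by parts gives $\int_0^{\tau'}\phi_s\,ds=S_\tau^\alpha/\sigma_1-\widetilde W_\tau$, so that
\[
\xi=\sigma_1\Big(\widetilde W_{\tau'}+\int_0^{\tau'}\phi_s\,ds\Big).
\]
The law of a Brownian motion with adapted drift $\phi$ has relative entropy at most $\frac12E\int\phi_s^2ds$ with respect to Wiener measure \cite[Proposition 1]{Le}. Relative entropy does not increase under measurable maps. So the relative entropy $H$ of the law of $\xi$ with respect to $Q_\tau$ satisfies
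\[
H\le\frac12E\int_0^{\tau'}\phi_s^2\,ds
=\frac12E\int_0^\tau\frac{(\varsigma_t/\sigma_1-1)^2}{\tau'-t}\,dt
\le\frac{\rho^2}2\log\Big(1+\frac{\sigma_1^2T}{r^2}\Big).
\]
Applying the map $1_A$ gives $P(\xi\in A)\log(1/Q_\tau(A))\le H+\log2$. Thus $Q_\tau(A)\ge2^{-6}e^{-6H}\ge q$.
\end{proof}

\begin{lemma}\label{quarter}
There is a constant $C$, the same for all coefficients in $\mathfrak D$, such that $u(0)-u_\delta(0)\le C\delta^{1/4}$ for $0<\delta\le1$.
\end{lemma}

\begin{proof}
We use \cite[Theorem 2.1]{JPR}. It concerns a classical control problem with a compact action set and a Lipschitz terminal reward. The drift, diffusion and running reward are assumed continuous, bounded, Lipschitz in $x$ and $\frac12$-H\"older in time, uniformly in the action. The theorem states that holding the action constant on a grid of mesh $\delta$ lowers the value by at most $C\delta^{1/4}$. For a fixed horizon and fixed dimensions, $C$ depends only on these bounds.

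For coefficients in $\mathfrak D$, $u^*$ is the value of such a problem. Its action is $(\nu,\alpha)\in V\times\Gamma^{1/2}$, its drift is $b+h_{ij}(\alpha^2)_{ij}$, its diffusion is $\sigma\alpha$, and its running reward is $f+g_{ij}(\alpha^2)_{ij}$. Holding both $\nu$ and $\alpha$ gives a value at most $u_\delta$. Hence $u\le u^*\le u_\delta+C\delta^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
\emph{Lower bound.} Let $v$ have the form \eqref{onereading}. Define $\varepsilon>0$ by $(2\varepsilon)^k=q/2$, and put
\[
A(s,a)=\{z\in\mathbb R:|\varphi(s,[z]_r)-a|\le\varepsilon\}.
\]
Each $A(s,a)$ is a union of cells. By Fubini's theorem,
\[
\int_V\int_0^TQ_{\tau(s)}(A(s,a))\,ds\,da\le T(2\varepsilon)^k=Tq/2.
\]
So there is $a\in V$ such that $Q_{\tau(s)}(A(s,a))<q$ on a set of times of measure at least $T/2$. At these times Lemma \ref{entropy} gives $E|v_s(B^\alpha)-a|\ge\varepsilon/2$ for every $\alpha\in\mathcal A$.

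Take $f=-|v-a|$ and all other coefficients zero. Then $u(0)=0$, and
\[
u(0)-J(0;v)=\inf_{\alpha\in\mathcal A}E\int_0^T|v_s(B^\alpha)-a|\,ds\ge\frac{\varepsilon T}4=\frac T8\Big(\frac q2\Big)^{1/k}\ge c\,r^{6\rho^2/k}.
\]

\emph{Upper bound.} The rewards are bounded uniformly over $\mathfrak D$, so we may assume that $\rho>0$ and that $r$ is small. Use \eqref{control} with $\delta=\sqrt r$ and $N=\lfloor e^{c_1\rho^2m/3}\rfloor$. Proposition \ref{quant} and Lemma \ref{quarter} give
\[
\mathcal R(r)\le C\big(r^{1/8}+r^{1/4}+e^{-c_1\rho^2m/(3k)}\big).
\]
Since $m\ge\frac1{14}\log(1/r)-1$, the right side is at most $Cr^{c_0\rho^2/k}$.
\end{proof}

\begin{remark}
For $\rho>0$, the theorem says that a worst-case loss $\varepsilon$ over $\mathfrak D$ requires of the order of $k\rho^{-2}\log(1/\varepsilon)$ binary places per reading as $\varepsilon\to0$, and that this order suffices. We do not determine the best absolute constant. The lower bound extends to any class of problems containing $\mathfrak D$. For general recursive problems our quantitative upper bound is \eqref{main}, which is relative to $u_\delta$.
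\end{remark}

Next we show that infinitely many admissible controls are needed when $\Delta>0$. In particular, the control of Proposition \ref{borel} cannot then be taken in $\mathcal U$. From now on $V$ is again a general compact set, and $a_+,a_-\in V$ satisfy $|a_+-a_-|=\Delta$.

\begin{proposition}\label{compact}
Let $\mathcal K\subset\mathcal U$ be compact in $M_G^2$, for example finite, and let $\varepsilon>0$. There are coefficients satisfying (H) with $L=\max\{1,\Delta\}$ such that
\[
u(0)-J(0;v)\ge\frac{T\Delta}2-\varepsilon\quad\text{for every }v\in\mathcal K.
\]
\end{proposition}

\begin{proof}
By compactness there are finitely many simple processes $\eta^i$, on a common partition of $[0,T]$, such that $\min_i\hat E\int_0^T|v_s-\eta^i_s|ds\le\varepsilon/3$ for each $v\in\mathcal K$. Let $a^0(s)$ equal $a_+$ on the first half of each interval of the partition, and $a_-$ on the second half. The triangle inequality gives $\int_0^T|\eta_s^i-a^0(s)|ds\ge T\Delta/2$ on every path.

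Choose a continuous function $a(\cdot)$, with values in the segment from $a_-$ to $a_+$, such that $\int_0^T|a(s)-a^0(s)|ds\le\varepsilon/3$. Take $f=-|v-a(s)|$ and all other coefficients zero. Since $a^0\in\mathcal U$, we have $u(0)\ge-\varepsilon/3$. On the other hand, $J(0;v)\le-T\Delta/2+2\varepsilon/3$ for $v\in\mathcal K$.
\end{proof}

Finally, we show that ambiguity is necessary, even for a controller who observes continuously and remembers everything. Let $\Pi$ be a $d'\times d$ matrix of rank $d'\ge1$. Let $\mathcal U_\Pi$ be the set of admissible controls that are progressively measurable functionals of $\Pi B$.

\begin{theorem}\label{dichotomy}
Let $G$ be non-degenerate and $\Delta>0$.

{\rm(i)} If $\Pi\gamma\Pi^\top$ is not constant on $\Gamma$, then $\mathcal U_\Pi$ contains a sequence that is asymptotically optimal for all coefficients satisfying (H) and all initial states.

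{\rm(ii)} If $\Pi\gamma\Pi^\top$ is constant on $\Gamma$, then $\mathcal U_\Pi$ contains no such sequence. More precisely, there are two fixed problems satisfying (H) such that every $v\in\mathcal U_\Pi$ loses at least $T\Delta/2$ in one of them.

{\rm(iii)} If $\Pi\gamma\Pi^\top$ is constant on $\Gamma$, $d'<d$ and $V=[-1,1]$, then there is one problem satisfying (H) for which $\sup_{v\in\mathcal U_\Pi}J(0;v)<u(0)$.

In particular, $\mathcal U$ contains such a universal sequence if and only if $G$ is not linear.
\end{theorem}

\begin{proof}
(i) There are $\gamma,\gamma'\in\Gamma$ and $y\in\mathbb R^{d'}$ with $y^\top\Pi(\gamma-\gamma')\Pi^\top y\ne0$. The direction $p=\Pi^\top y/|\Pi^\top y|$ is ambiguous, and $S$ is a function of $\Pi B$. Theorem \ref{universal} applies.

(ii) By L\'evy's theorem, $\Pi B^\alpha$ is a Brownian motion whose covariance does not depend on $\alpha$. So the law of $v(B^\alpha)$ does not depend on $\alpha$ either. Let $J_\pm$ correspond to $f=-|v-a_\pm|$, with all other coefficients zero. Both problems have value $0$, whereas
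\[
J_+(0;v)+J_-(0;v)=-E\int_0^T\big(|v_s(B^\alpha)-a_+|+|v_s(B^\alpha)-a_-|\big)ds\le-T\Delta.
\]

(iii) Choose a unit vector $e$ with $\Pi e=0$. Take $n=1$, $\sigma=e^\top$, $f=-(v-\sin x)^2$ and all other coefficients zero. The control $\sin\langle e,B_s\rangle$ is admissible, so $u(0)=0$.

Now let $v\in\mathcal U_\Pi$ and $\alpha\in\mathcal A$, and put $\nu=v(B^\alpha)$ and $X=\langle e,B^\alpha\rangle$. For fixed $s$, It\^o's representation theorem for the Brownian motion $\Pi B^\alpha$ gives a square integrable process $\chi$ with
\[
\nu_s=E\nu_s+\int_0^s\chi_t^\top\Pi\alpha_t\,dW_t.
\]
Since $e$ is orthogonal to the range of $\Pi^\top$,
\[
E|\nu_s-X_s|^2\ge E\int_0^s|\alpha_t(\Pi^\top\chi_t-e)|^2dt\ge\kappa s.
\]
Also $E|X_s-\sin X_s|^2\le E[X_s^6]/36\le Cs^3$. Hence there is $s_1\in(0,T]$, independent of $v$ and $\alpha$, such that $E|\nu_s-\sin X_s|^2\ge\kappa s/4$ for $s\le s_1$. It follows that $J(0;v)\le-\kappa s_1^2/8$ for every $v\in\mathcal U_\Pi$.

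The last assertion is the case $\Pi=I$ of (i) and (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BMOP} F. Biagini, T. Meyer-Brandis, B. {\O}ksendal, K. Paczka, Optimal control with delayed information flow of systems driven by G-Brownian motion, arXiv:1402.3139.

\bibitem{DHP} L. Denis, M. Hu, S. Peng, Function spaces and capacity related to a sublinear expectation: application to G-Brownian motion paths, Potential Anal. 34 (2011), 139--161.

\bibitem{EMZ} R. Eldan, D. Mikulincer, A. Zhai, The CLT in high dimensions: quantitative bounds via martingale embedding, Ann. Probab. 48 (2020); numbering as in arXiv:1806.09087.

\bibitem{EPQ} N. El Karoui, S. Peng, M. C. Quenez, Backward stochastic differential equations in finance, Math. Finance 7 (1997), 1--71.

\bibitem{FK} E. B. Fabes, C. E. Kenig, Examples of singular parabolic measures and singular transition probability densities, Duke Math. J. 48 (1981), 845--856.

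\bibitem{Gi} E. N. Gilbert, A comparison of signalling alphabets, Bell System Tech. J. 31 (1952), 504--522.

\bibitem{HJ} M. Hu, S. Ji, Dynamic programming principle for stochastic recursive optimal control problem driven by a G-Brownian motion, Stochastic Process. Appl. 127 (2017), 107--134; numbering as in arXiv:1410.3538.

\bibitem{HJPS} M. Hu, S. Ji, S. Peng, Y. Song, Backward stochastic differential equations driven by G-Brownian motion, Stochastic Process. Appl. 124 (2014), 759--784.

\bibitem{HJY} M. Hu, S. Ji, S. Yang, A stochastic recursive optimal control problem under the G-expectation framework, Appl. Math. Optim. 70 (2014), 253--278; numbering as in arXiv:1306.1312.

\bibitem{HWZ} M. Hu, F. Wang, G. Zheng, Quasi-continuous random variables and processes under the G-expectation framework, Stochastic Process. Appl. 126 (2016), 2367--2387.

\bibitem{JPR} E. R. Jakobsen, A. Picarelli, C. Reisinger, Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems, Electron. Commun. Probab. 24 (2019); arXiv:1901.01193.

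\bibitem{Ji} L. Jiang, Discrete-time approximation for stochastic optimal control problems under the G-expectation framework, arXiv:2104.02268.

\bibitem{Le} J. Lehec, Representation formula for the entropy and functional inequalities, Ann. Inst. Henri Poincar\'e Probab. Stat. 49 (2013), 885--899.

\bibitem{Li} X. Li, Dynamic programming principle for stochastic optimal control problem under degenerate G-expectation, arXiv:2210.09869.

\bibitem{PP} E. Pardoux, S. Peng, Adapted solution of a backward stochastic differential equation, Systems Control Lett. 14 (1990), 55--61.

\bibitem{P92} S. Peng, A generalized dynamic programming principle and Hamilton--Jacobi--Bellman equation, Stochastics Stochastics Rep. 38 (1992), 119--134.

\bibitem{P19} S. Peng, Nonlinear Expectations and Stochastic Calculus under Uncertainty, Springer, 2019.

\bibitem{STZ} H. M. Soner, N. Touzi, J. Zhang, Wellposedness of second order backward SDEs, Probab. Theory Related Fields 153 (2012), 149--190.

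\bibitem{W} H. S. Witsenhausen, A counterexample in stochastic optimum control, SIAM J. Control 6 (1968), 131--147.

\bibitem{ZBZ} Z. Zheng, X. Bi, S. Zhang, Stochastic optimization theory of backward stochastic differential equations driven by G-Brownian motion, arXiv:1306.0176.

\end{thebibliography}
\end{document}
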